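\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{Smoothing of variable degree and a multilevel aggregation solver whose work depends on mean ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev smoother of smoothed aggregation has a single degree, which is dictated by the worst aggregate. For matrices assembled from positive semidefinite element matrices of bounded size and overlap, we construct a smoother that obeys the same two estimates and whose degree may vary arbitrarily between unknowns. Applied to all levels of an aggregation hierarchy at once, the construction gives a deterministic solver for diffusion and elasticity problems with Dirichlet conditions, discretized by $n$ linear elements on a quasi-uniform mesh of a Lipschitz domain. If the eigenvalues of the coefficient lie in $[\lambda(x),\Lambda(x)]$, one step divides the energy error by four and costs $O\big(n\sqrt{\mean{\Lambda}\mean{1/\lambda}}\big)$ operations, where $\mean{\cdot}$ is the mean over the domain. Thus the work is linear whenever $\Lambda$ and $1/\lambda$ are integrable, with no further condition on contrast, anisotropy, or microstructure.
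\end{abstract}

\section{Introduction}

The Chebyshev polynomials of the first kind, given by $T_{k}(\cos\vartheta)=\cos k\vartheta$, underlie many iterative methods (see, e.g.,~\cite{Rivlin}). We are concerned with the polynomial
\begin{equation}\label{phi}
\varphi_{\nu}(t):=\frac{(-1)^{\nu}T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}}, \qquad \nu=1,2,\ldots,
\end{equation}
which has degree $\nu$ and satisfies $\sqrt{t}\,|\varphi_{\nu}(t)|\leq\frac{1}{2\nu+1}$ on $[0,1]$.

Smoothed aggregation algebraic multigrid (SA-AMG)~\cite{VMB,VBM,BVV} uses $\varphi_{\nu}$ to smooth a tentative prolongator built from aggregates of unknowns. Its analysis also needs the constant $C_{\nu}:=\sup_{0<t\leq1}|1-\varphi_{\nu}(t)|/\sqrt{t}$. Brezina, Van\v{e}k, and Vassilevski~\cite{BVV} showed that $\frac{C_{\nu}}{2\nu+1}\leq2$, and Xu and Zhang~\cite{XuZhang} obtained the optimal bound $\frac{4}{9}$. Let $A$ be symmetric positive definite (SPD), and let $D$ be diagonal with $D-A$ positive semidefinite. For $S=\varphi_{\nu}(D^{-1}A)$ and $W=\frac{9}{4(2\nu+1)^{2}}D$, these estimates give
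\begin{equation}\label{pair}
\|Sv\|_{A}\leq\frac{2}{3}\|v\|_{W} \quad\text{and}\quad \|v-Sv\|_{W}\leq\frac{2}{3}\|v\|_{A}.
\end{equation}
The tentative prolongator must have the weak approximation property in the norm $\|\cdot\|_{W}$. If $K_{j}$ is the approximation constant of the aggregate containing the $j$th unknown, this calls for a degree of order $\max_{j}\sqrt{K_{j}}$. One bad aggregate therefore raises the cost everywhere.

Worst-case constants also govern the multilevel theory of the problem
\begin{equation}\label{pde}
-\operatorname{div}\big(a(x)\D u\big)=f \ \text{ in }\Omega, \qquad u=0 \ \text{ on }\partial\Omega,
\end{equation}
where $\D$ is the gradient (diffusion) or the symmetric gradient (elasticity), and $a(x)$ is symmetric with eigenvalues in $[\lambda(x),\Lambda(x)]\subset(0,\infty)$. On a mesh with $n$ elements, conjugate gradients with an optimal constant-coefficient preconditioner reduce the error by a fixed factor with
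\begin{equation}\label{old}
\text{work}\leq Cn\sqrt{\frac{\sup\Lambda}{\inf\lambda}}.
\end{equation}
Better bounds are known for scalar coefficients with additional structure. The hypotheses used include jumps resolved by the coarse mesh~\cite{XuZhu}, uniform weighted Poincar\'e inequalities~\cite{SVZ}, and the Muckenhoupt conditions $A_{1}$~\cite{GSS} and $A_{2}$~\cite{CNOS}. The closest of these results to ours is that of Chen, Nochetto, Ot\'arola, and Salgado~\cite{CNOS}. It assumes that $\Lambda/\lambda$ is bounded, and its constant depends on the number of levels and on the supremum of $\mean{\Lambda}_{B}\mean{1/\lambda}_{B}$ over all balls $B$, where $\mean{\cdot}_{B}$ is the mean over $B$. Spectral coarse spaces~\cite{GenEO} make iteration counts independent of the contrast, but the coarse problem may be large. Finally, diffusion with bounded anisotropy can be reduced to a graph Laplacian~\cite{BHV} and then solved in expected time $n(\log\log n)^{O(1)}$ at any contrast~\cite{JS}. This reduction pays for the worst element anisotropy and does not cover elasticity.

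In this paper, we show that the worst case can be replaced by an average. We first let the degree vary. If $A$ is given as a sum of positive semidefinite element matrices of bounded size and overlap, then, for arbitrary $K_{j}\geq1$, we obtain~\eqref{pair} with $W=\operatorname{diag}(A_{jj}/K_{j})$ at the cost $O\big(\sum_{j}\sqrt{K_{j}}\big)$; see Theorem~\ref{thm:SA}.

Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:means}) concerns linear elements for~\eqref{pde} on a quasi-uniform mesh of size $h$ in a Lipschitz domain. We construct a deterministic multilevel iteration that divides the energy error by four in each step, with
\begin{equation}\label{new1}
\text{work}\leq Cn\sqrt{\mean{\Lambda}_{\Omega}\,\mean{1/\lambda}_{\Omega}}.
\end{equation}
The set-up is included, and $C$ depends only on the dimension and on the regularity of the mesh and the domain. Thus the contrast in~\eqref{old} is replaced by the ratio of an arithmetic mean to a harmonic mean. The work is linear in $n$ as soon as $\Lambda,1/\lambda\in L^{1}(\Omega)$, which is the basic setting for nonuniformly elliptic equations~\cite{Trudinger}. For elasticity, or for diffusion with unbounded anisotropy, we know of no earlier linear or nearly linear bound under this assumption alone. Moreover, for each fixed coefficient of this class,
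\begin{equation}\label{new2}
\limsup_{h\to0}\frac{\text{work}}{n}\leq C\,\mean{\sqrt{\Lambda/\lambda}}_{\Omega}.
\end{equation}
The right-hand side involves only the pointwise anisotropy. For a scalar coefficient, or an isotropic material with a fixed Poisson ratio, it does not depend on the size or the geometry of the heterogeneities. Table~\ref{tab:1} gives some examples. The same work bounds hold for nonsymmetric and nonlinear monotone laws, with a different error norm and with each elementwise nonlinear solve counted as one operation.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{} lcc @{}}
\toprule
Ellipticity bounds on the elements & Bound~\eqref{old} & Corollary~\ref{cor:means} \\
\midrule
$\lambda=1$; $\Lambda=\chi$ on a fraction $\epsilon$, else $1$ & $\sqrt{\chi}$ & $1+\epsilon\sqrt{\chi}$ \\
$\Lambda=1$; $\lambda=1/\chi$ on a fraction $\epsilon$, else $1$ & $\sqrt{\chi}$ & $\sqrt{1+\epsilon\chi}$ \\
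$\ln\lambda=\ln\Lambda$ independent, $N(0,s^{2})$ & $\exp(s\sqrt{2\ln n})$ & $\exp(s^{2}/2)$ \\
$\lambda=1$; $\Lambda$ independent, $\Pr(\Lambda>t)=1/t$ & $\sqrt{n}$ & $1$ \\
\bottomrule
\end{tabular}
\caption{Bounds for the work per element, up to constants. In the last two rows, the middle column is a typical value for large $n$, and the last column bounds the expectation.}
\label{tab:1}
\end{table}

Several ingredients come from earlier work. Complexity bounds given by a sum of square roots are known for randomized accelerated coordinate descent~\cite{AQRY,NS}. Zhang and Jaillet~\cite{ZJ} analyzed a deterministic primal--dual method whose blocks are updated at different rates, and a similar weighting of rates occurs in the theory of quantum transducers~\cite{BJY}. Our Theorem~\ref{thm:sweep} is a result of this type. It is a multirate form of Peaceman--Rachford splitting~\cite{LM}, written in the variables of wave digital filters~\cite{Fettweis}. Treating all levels as one redundant system is due to Griebel~\cite{Griebel}, and shifting a grid to make its cuts light is a standard device~\cite{HM}. The new points are the local form of~\eqref{pair} and the multilevel decomposition and choice of degrees that lead to~\eqref{new1} and~\eqref{new2}.

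\section{Preliminaries}

This section recalls two known facts and fixes the discrete problem. The first fact follows from the identity $T_{2\nu+1}(\sin\vartheta)=(-1)^{\nu}\sin(2\nu+1)\vartheta$ and the formula for the Dirichlet kernel.

\begin{lemma}\label{lem:dirichlet}
The polynomial~\eqref{phi} satisfies
\begin{displaymath}
\varphi_{\nu}(\sin^{2}\vartheta)=\frac{1}{2\nu+1}\sum_{m=-\nu}^{\nu}\exp(2\mathrm{i}m\vartheta).
\end{displaymath}
\end{lemma}

So the SA-AMG smoother is a mean of $2\nu+1$ consecutive powers of a rotation, that is, of a product of two reflections. This form motivates our construction, because a time average still makes sense when different unknowns take different numbers of steps.

Let $\Omega\subset\mathbb{R}^{d}$, $d\geq2$, be a bounded connected polyhedral open set, and let $\mathcal{T}$ be a conforming simplicial mesh of $\Omega$ with $n$ elements. We assume that, for some $\gamma>0$,
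\begin{equation}\label{geom}
\operatorname{diam}e\leq h, \qquad |e|\geq\gamma h^{d}, \qquad |B(x,s)\setminus\Omega|\geq\gamma s^{d}
\end{equation}
for all $e\in\mathcal{T}$ and all balls $B(x,s)$ with center $x\in\partial\Omega$. The last condition holds, for some $\gamma$, in every bounded Lipschitz domain. The letter $C$ denotes constants that depend only on $d$ and $\gamma$.

Let $V_{h}$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$, extended by zero to $\mathbb{R}^{d}$. Either they are scalar and $\D v=\nabla v$, or they take values in $\mathbb{R}^{d}$ and $\D v=\frac{1}{2}(\nabla v+\nabla v^{T})$. The values of $\D v$ lie in a Euclidean space $E$, and $\D_{e}v$ is the value on $e$. The kernel $\mathcal{N}$ of $\D$ on $\mathbb{R}^{d}$ consists of the constants or of the infinitesimal rigid motions, respectively. In particular, $\D$ is injective on $V_{h}$.

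Given a linear functional $f$ on $V_{h}$ and maps $a_{e}:E\to E$, we seek $u_{h}\in V_{h}$ with
\begin{equation}\label{fem}
\sum_{e\in\mathcal{T}}|e|\,a_{e}(\D_{e}u_{h})\cdot\D_{e}v=f(v) \qquad\text{for all } v\in V_{h}.
\end{equation}
We assume that numbers $0<\lambda_{e}\leq\Lambda_{e}$ are given such that, for all $\xi,\xi'\in E$,
\begin{equation}\label{mono}
\big(a_{e}(\xi)-a_{e}(\xi')\big)\cdot(\xi-\xi')\geq\max\Big\{\lambda_{e}|\xi-\xi'|^{2},\ \frac{|a_{e}(\xi)-a_{e}(\xi')|^{2}}{\Lambda_{e}}\Big\}.
\end{equation}
If $a_{e}$ is linear and symmetric, this means that its eigenvalues lie in $[\lambda_{e},\Lambda_{e}]$. In general, the operator in~\eqref{fem} is Lipschitz and strongly monotone, so $u_{h}$ exists and is unique. For the Galerkin discretization of~\eqref{pde} with $\Lambda,1/\lambda\in L^{1}(\Omega)$, we take
\begin{equation}\label{avg}
a_{e}=\mean{a}_{e}, \qquad \Lambda_{e}=\mean{\Lambda}_{e}, \qquad 1/\lambda_{e}=\mean{1/\lambda}_{e}.
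\end{equation}
Then~\eqref{mono} follows from its pointwise version and the Cauchy--Schwarz inequality, whether or not $a(x)$ is linear and symmetric.

The input consists of the mesh, the data $a_{e},\lambda_{e},\Lambda_{e}$, and the values of $f$ on the nodal basis. Work is counted in exact arithmetic, including square roots and integer parts. A \emph{local solve} is the computation of $\xi$ and $a_{e}(\xi)$ from the equation $\xi+sa_{e}(\xi)=\zeta$ with $s\geq0$, which is uniquely solvable by~\eqref{mono}. For linear $a_{e}$ it takes $O(1)$ operations. For nonlinear $a_{e}$ we count it as one operation.

The second fact is the $L^{1}$ Poincar\'e inequality and its analogue for the symmetric gradient.

\begin{lemma}\label{lem:poincare}
For every cube $B$ of side $s$ and every Lipschitz function $v$ on $B$, there is an $r\in\mathcal{N}$ such that
\begin{equation}\label{poincare}
\mean{|v-r|}_{B}\leq Cs\,\mean{|\D v|}_{B}.
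\end{equation}
If $v$ vanishes on a set $Z\subset B$ with $|Z|\geq5^{-d}\gamma|B|$, one may take $r=0$.
\end{lemma}

\begin{proof}
The first assertion is classical for the gradient. For the symmetric gradient, it follows from~\cite[Theorem 3.1]{ACD} by scaling. Since $r$ is affine, the part of $B$ where $|r|<t\max_{B}|r|$ has measure at most $Ct|B|$. For a small $t$ depending on $d$ and $\gamma$, this is at most $|Z|/2$. Hence $\max_{B}|r|\leq C\mean{|r|}_{Z}\leq C\mean{|v-r|}_{B}$, which gives the second assertion.
\end{proof}

\section{Main results}

We begin with the averaging procedure on which both the smoother and the solver are built.

Let $G=(G_{ej})$ be a matrix with entries in a Euclidean space $E$ and with no zero column. We write $(Gc)_{e}=\sum_{j}G_{ej}c_{j}$ and $(G^{T}y)_{j}=\sum_{e}G_{ej}\cdot y_{e}$, where $c_{j}\in\mathbb{R}$ and $y_{e}\in E$. A pair $\ell=(e,j)$ with $G_{\ell}\neq0$ is called a \emph{link}, and sums involving pairs run over links. Suppose that the maps $F_{e}:E\to E$ satisfy~\eqref{mono} with $\kappa_{e}\in(0,1]$ and $1$ in place of $\lambda_{e}$ and $\Lambda_{e}$. Put $\|g\|^{2}=\sum_{e}|g_{e}|^{2}$ and $\|g\|_{\kappa}^{2}=\sum_{e}\kappa_{e}|g_{e}|^{2}$.

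Choose positive weights $\theta_{\ell}$ and $\omega_{\ell}$ such that
\begin{equation}\label{theta}
\sum_{j}\theta_{ej}\leq1 \qquad\text{for every } e,
\end{equation}
and let $W=\operatorname{diag}(w_{j})$ with $w_{j}=\sum_{e}\omega_{ej}$. The \emph{degree} $N_{\ell}$ of a link is the least number in $\{1,2,4,\ldots\}$ such that
\begin{equation}\label{degree}
N_{\ell}\geq\frac{64\,|G_{\ell}|}{\sqrt{\theta_{\ell}\omega_{\ell}}}.
\end{equation}
We set $\rho_{\ell}=64/(\theta_{\ell}N_{\ell})$. For $\delta\in\{0,1\}$, consider the system
\begin{equation}\label{system}
\delta Wc+G^{T}y=b, \qquad y_{e}=F_{e}\big((Gc)_{e}\big).
\end{equation}

A \emph{sweep} from $(c^{0},y^{0})$ runs over the time interval $[0,1)$. Each link $\ell=(e,j)$ carries two $E$-valued step functions $p_{\ell}(t)$ and $q_{\ell}(t)$. They take the values $p_{\ell}^{m}$ and $q_{\ell}^{m}$ on $I_{\ell}^{m}=[m/N_{\ell},(m+1)/N_{\ell})$, starting from
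\begin{equation}\label{init}
p_{\ell}^{0}=y_{e}^{0}+\rho_{\ell}G_{\ell}c_{j}^{0}, \qquad q_{\ell}^{0}=y_{e}^{0}-\rho_{\ell}G_{\ell}c_{j}^{0}.
\end{equation}
At each time $t$, they determine $g_{e}$, $y_{e}$, $c_{j}$, $\hat{p}_{\ell}$, and $\hat{q}_{\ell}$ uniquely through
\begin{subequations}\label{sweep}
\begin{align}
&g_{e}=\sum_{j}\frac{p_{ej}-y_{e}}{\rho_{ej}}, \qquad y_{e}=F_{e}(g_{e}),\label{row}\\
&\delta w_{j}c_{j}+\sum_{e}G_{ej}\cdot\big(q_{ej}+\rho_{ej}G_{ej}c_{j}\big)=b_{j},\label{col}\\
&\hat{p}_{\ell}=q_{\ell}+2\rho_{\ell}G_{\ell}c_{j}, \qquad \hat{q}_{\ell}=2y_{e}-p_{\ell}.\label{refl}
\end{align}
\end{subequations}
Here~\eqref{row} is a local solve for $F_{e}$, and~\eqref{col} is a scalar linear equation. The two formulas in~\eqref{refl} play the role of the two reflections behind Lemma~\ref{lem:dirichlet}. For $0\leq m<N_{\ell}$, the next values $p_{\ell}^{m+1}$ and $q_{\ell}^{m+1}$ are the means of $\hat{p}_{\ell}$ and $\hat{q}_{\ell}$ over $I_{\ell}^{m}$. Each update uses only earlier times, so the sweep is well defined. Its output is
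\begin{displaymath}
\bar{c}=\int_{0}^{1}c(t)\,dt, \qquad \bar{y}=\int_{0}^{1}y(t)\,dt.
\end{displaymath}

\begin{theorem}\label{thm:sweep}
Let $(c^{*},y^{*})$ be any solution of~\eqref{system}, and put $R^{2}=\|c^{0}-c^{*}\|_{W}^{2}+\|y^{0}-y^{*}\|^{2}$. Then
\begin{equation}\label{contr}
\Big(\|G(\bar{c}-c^{*})\|_{\kappa}^{2}+\|\bar{y}-y^{*}\|^{2}+\delta\|\bar{c}-c^{*}\|_{W}^{2}\Big)^{1/2}\leq\frac{R}{6}.
\end{equation}
For fixed $\dim E$, the sweep takes $O(N_{\ell})$ operations and local solves per link, and $O(1)$ per row. It needs $O(1)$ storage per link and per row.
\end{theorem}

\begin{proof}
In the sweep started from $(c^{*},y^{*})$ all functions are constant, since substitution in~\eqref{sweep} gives $c=c^{*}$, $y=y^{*}$, $g=Gc^{*}$, $\hat{p}=p$, and $\hat{q}=q$. In parts (i) and (ii), we subtract these constant values from all variables and keep the same letters. The linear relations then hold with $b=0$, and the relation $y_{e}=F_{e}(g_{e})$ is replaced by
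\begin{equation}\label{mono2}
y_{e}\cdot g_{e}\geq\max\big\{\kappa_{e}|g_{e}|^{2},|y_{e}|^{2}\big\}.
\end{equation}

(i) \textit{Energy estimate}: By~\eqref{sweep}, at every time,
\begin{align*}
\sum_{j}\frac{|p_{ej}|^{2}-|\hat{q}_{ej}|^{2}}{\rho_{ej}}&=4y_{e}\cdot\sum_{j}\frac{p_{ej}-y_{e}}{\rho_{ej}}=4y_{e}\cdot g_{e},\\
\sum_{e}\frac{|q_{ej}|^{2}-|\hat{p}_{ej}|^{2}}{\rho_{ej}}&=-4c_{j}\sum_{e}G_{ej}\cdot\big(q_{ej}+\rho_{ej}G_{ej}c_{j}\big)=4\delta w_{j}c_{j}^{2}.
\end{align*}
Jensen's inequality on each interval $I_{\ell}^{m}$ gives
\begin{displaymath}
\int_{0}^{1}\big(|p_{\ell}|^{2}-|\hat{p}_{\ell}|^{2}\big)\,dt\leq\frac{1}{N_{\ell}}\sum_{m=0}^{N_{\ell}-1}\big(|p_{\ell}^{m}|^{2}-|p_{\ell}^{m+1}|^{2}\big)=\frac{|p_{\ell}^{0}|^{2}-|p_{\ell}^{N_{\ell}}|^{2}}{N_{\ell}},
\end{displaymath}
and the same holds for $q_{\ell}$. Define
\begin{displaymath}
\mathcal{E}_{0}=\sum_{\ell}\theta_{\ell}\big(|p_{\ell}^{0}|^{2}+|q_{\ell}^{0}|^{2}\big), \qquad \mathcal{E}_{1}=\sum_{\ell}\theta_{\ell}\big(|p_{\ell}^{N_{\ell}}|^{2}+|q_{\ell}^{N_{\ell}}|^{2}\big).
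\end{displaymath}
Summing over all rows and columns, and using $1/(\rho_{\ell}N_{\ell})=\theta_{\ell}/64$, we obtain
\begin{equation}\label{energy}
4\int_{0}^{1}\Big(\sum_{e}y_{e}\cdot g_{e}+\delta\|c\|_{W}^{2}\Big)\,dt\leq\frac{\mathcal{E}_{0}-\mathcal{E}_{1}}{64}.
\end{equation}
The left-hand side is nonnegative. Also, $\theta_{\ell}\rho_{\ell}^{2}|G_{\ell}|^{2}\leq\omega_{\ell}$ by~\eqref{degree}. Hence~\eqref{init} and~\eqref{theta} yield
\begin{equation}\label{E0}
\mathcal{E}_{1}\leq\mathcal{E}_{0}=2\sum_{\ell=(e,j)}\theta_{\ell}\big(|y_{e}^{0}|^{2}+\rho_{\ell}^{2}|G_{\ell}|^{2}|c_{j}^{0}|^{2}\big)\leq2R^{2}.
\end{equation}
Let $\bar{g}=\int_{0}^{1}g\,dt$. From~\eqref{mono2}, \eqref{energy}, \eqref{E0}, and Jensen's inequality,
\begin{equation}\label{half}
\|\bar{g}\|_{\kappa}^{2}+\|\bar{y}\|^{2}+\delta\|\bar{c}\|_{W}^{2}\leq\frac{R^{2}}{64}.
\end{equation}

(ii) \textit{Comparison of $\bar{g}$ with $G\bar{c}$}: By~\eqref{row} and~\eqref{refl},
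\begin{displaymath}
(Gc)_{e}-g_{e}=\sum_{j}\frac{\hat{p}_{ej}+\hat{q}_{ej}-p_{ej}-q_{ej}}{2\rho_{ej}}.
\end{displaymath}
The time integral of each term telescopes, so
\begin{displaymath}
(G\bar{c}-\bar{g})_{e}=\frac{1}{128}\sum_{j}\theta_{ej}\big(p_{ej}^{N_{ej}}+q_{ej}^{N_{ej}}-p_{ej}^{0}-q_{ej}^{0}\big).
\end{displaymath}
The Cauchy--Schwarz inequality, \eqref{theta}, and~\eqref{E0} now give
\begin{displaymath}
\|G\bar{c}-\bar{g}\|_{\kappa}\leq\|G\bar{c}-\bar{g}\|\leq\frac{\sqrt{2\mathcal{E}_{1}}+\sqrt{2\mathcal{E}_{0}}}{128}\leq\frac{R}{32}.
\end{displaymath}
Together with~\eqref{half} and $\frac{1}{8}+\frac{1}{32}<\frac{1}{6}$, this proves~\eqref{contr}.

(iii) \textit{Work}: The sums $\sum_{j}1/\rho_{ej}$ and $\sum_{e}\rho_{ej}|G_{ej}|^{2}$ are computed once. For each row we store $\sum_{j}p_{ej}/\rho_{ej}$, the current $y_{e}$, the time of its last change, and the integral of $y_{e}$ up to that time. For each column we store $\sum_{e}G_{ej}\cdot q_{ej}$ and the corresponding data for $c_{j}$. Each link remembers the values of its two integrals at its last update. The means of $y_{e}$ and $c_{j}$ over $I_{\ell}^{m}$, and hence $p_{\ell}^{m+1}$ and $q_{\ell}^{m+1}$, are then available in $O(1)$ operations. The update changes one row sum and one column sum, after which we recompute $y_{e}$ and $c_{j}$. Simultaneous updates can be made in any order, since they do not change past integrals.

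Finally, we list the links by decreasing degree, by repeatedly splitting off those with $N_{\ell}=1,2,4,\ldots$. At every multiple of $1/\max_{\ell}N_{\ell}$, the links that are due form a nonempty initial segment of this list. So scheduling also costs $O(1)$ per update.
\end{proof}

The first consequence is the local form of~\eqref{pair}, together with the two-grid estimate that such inequalities are designed for.

\begin{theorem}\label{thm:SA}
Let the SPD matrix $A=\sum_{e}A_{e}$ be given as a sum of nonzero positive semidefinite matrices. Assume that each $A_{e}$ involves at most $m_{0}$ unknowns and that each unknown occurs in at most $m_{0}$ of them. Let $K_{j}\geq1$ be arbitrary, and put $W=\operatorname{diag}(A_{jj}/K_{j})$. There are linear maps $S$ and $B$ with the following properties, each of which can be applied in $O\big(\sum_{j}\sqrt{K_{j}}\big)$ operations, with a constant depending only on $m_{0}$.
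\begin{itemize}
\item[\rm(a)] The estimates~\eqref{pair} hold for all $v$.
\item[\rm(b)] Suppose that a tentative prolongator $P$ satisfies $\min_{z}\|v-Pz\|_{W}\leq\|v\|_{A}$ for all $v$. Then, for the system $Au=f$, exact coarse correction in the range of $SP$, followed by $u\leftarrow u+B(f-Au)$, contracts the error in the $A$-norm with factor at most $\sqrt{23/28}$.
\end{itemize}
\end{theorem}

\begin{proof}
Factor the element matrices to get $A=G^{T}G$ with $E=\mathbb{R}^{m_{0}}$. Take $F_{e}=I$, $\kappa_{e}=1$, $\delta=1$, $\theta_{ej}=1/m_{0}$, and $\omega_{ej}=|G_{ej}|^{2}/K_{j}$. This produces the prescribed $W$, and $N_{ej}\leq128\sqrt{m_{0}K_{j}}$. Let $Sv$ be the output $\bar{c}$ for the data $b=Wv$, $c^{0}=v$, $y^{0}=0$. Let $Bb$ be the output $\bar{c}$ for the right-hand side $b$ and zero initial data. Both maps are linear and have the stated cost. Put $M=W+A$ and $S_{0}=M^{-1}W$.

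(i) \textit{Smoothing estimates}: For the data defining $Sv$, the solution $c^{*}=S_{0}v$ minimizes $\|v-c\|_{W}^{2}+\|c\|_{A}^{2}$, and the minimum is $R^{2}$. Comparing with $c=0$ and $c=v$, we get from Theorem~\ref{thm:sweep} that
\begin{equation}\label{SS0}
\|Sv-S_{0}v\|_{M}\leq\frac{1}{6}\min\big\{\|v\|_{W},\|v\|_{A}\big\}.
\end{equation}
Since $\sqrt{t}/(1+t)\leq\frac{1}{2}$ on the spectrum of $W^{-1}A$, we have $\|S_{0}v\|_{A}\leq\frac{1}{2}\|v\|_{W}$ and $\|v-S_{0}v\|_{W}\leq\frac{1}{2}\|v\|_{A}$. Adding~\eqref{SS0} gives~\eqref{pair}.

(ii) \textit{Two-grid estimate}: We also have $\|S_{0}v\|_{M}\leq\|v\|_{W}$ and $\|v-S_{0}v\|_{M}\leq\|v\|_{A}$ for all $v$. Now let $v=A^{-1}f-u$ be the error after coarse correction, and choose $z$ with $\|v-Pz\|_{W}\leq\|v\|_{A}$. By~\eqref{SS0},
\begin{displaymath}
\|v-SPz\|_{M}\leq\|v-Sv\|_{M}+\|S(v-Pz)\|_{M}\leq\frac{7}{3}\|v\|_{A}.
\end{displaymath}
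Put $v^{*}=M^{-1}Av$. Galerkin orthogonality gives $\|v\|_{A}^{2}=(v-SPz)^{T}Mv^{*}$, and therefore $\|v^{*}\|_{M}\geq\frac{3}{7}\|v\|_{A}$. Theorem~\ref{thm:sweep} gives $\|BAv-v^{*}\|_{M}\leq\frac{1}{6}\|v^{*}\|_{M}$. Hence
\begin{displaymath}
\|v-BAv\|_{A}^{2}\leq\|v\|_{A}^{2}-\|v^{*}\|_{M}^{2}+\|BAv-v^{*}\|_{M}^{2}\leq\Big(1-\frac{35}{36}\cdot\frac{9}{49}\Big)\|v\|_{A}^{2},
\end{displaymath}
and the last factor equals $\frac{23}{28}$.
\end{proof}

Theorem~\ref{thm:SA} does not bound the cost of the coarse problem. To obtain a complete solver for~\eqref{fem}, we apply a single sweep to the tentative aggregates of all levels, without forming any coarse matrix.

The degrees will be determined by one number per element. For $k\geq0$, write $e\sim_{k}e'$ if the half-open cubes of the grid $2^{k}h\mathbb{Z}^{d}$ that contain the barycenters of $e$ and $e'$ coincide or touch. This is the case whenever the barycenters are at distance at most $2^{k}h$ in the maximum norm. Define
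\begin{equation}\label{tau}
\mu_{e,k}:=2^{-kd}\sum_{e'\sim_{k}e}\frac{1}{\lambda_{e'}}, \qquad \tau_{e}:=\sum_{k=0}^{\infty}2^{-k/4}\sqrt{\Lambda_{e}\mu_{e,k}}, \qquad \bar{\tau}:=\frac{1}{n}\sum_{e}\tau_{e}.
\end{equation}
Up to a constant, $\mu_{e,k}$ is a mean of $1/\lambda$ around $e$ at the scale $2^{k}h$. The term $k=0$ shows that $\tau_{e}\geq1$.

\begin{theorem}\label{thm:main}
Assume~\eqref{geom} and~\eqref{mono}. There are deterministic iterations for~\eqref{fem} with the following properties. Each needs at most $Cn$ storage, and at most $Cn\bar{\tau}$ operations and local solves for the set-up and for each step.
\begin{itemize}
\item[\rm(a)] If all $a_{e}$ are linear and symmetric, a step maps $u\in V_{h}$ to $u'\in V_{h}$ with
\begin{displaymath}
\|u'-u_{h}\|_{a}\leq\frac{1}{4}\|u-u_{h}\|_{a}, \qquad \|v\|_{a}^{2}:=\sum_{e}|e|\,a_{e}(\D_{e}v)\cdot\D_{e}v.
\end{displaymath}
\item[\rm(b)] In general, a step acts on pairs $(u,\sigma)\in V_{h}\times E^{\mathcal{T}}$ and multiplies the error
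\begin{displaymath}
\Big(\sum_{e}|e|\,\lambda_{e}|\D_{e}(u-u_{h})|^{2}+\sum_{e}\frac{|e|}{\Lambda_{e}}\big|\sigma_{e}-a_{e}(\D_{e}u_{h})\big|^{2}\Big)^{1/2}
\end{displaymath}
by at most $\frac{1}{6}$.
\end{itemize}
\end{theorem}

\begin{proof}
The plan is as follows. An element is linked to level $k$ only if an aggregate boundary of that level cuts it. We arrange that such elements carry a fraction $O(2^{-k})$ of $\sum_{e}\tau_{e}$, and we show that their links need only degree $O(2^{7k/8}\tau_{e})$.

(i) \textit{Choice of the grids}: A hyperplane $\{x_{i}=s\}$ \emph{cuts} $e$ if $e$ has a vertex with $x_{i}<s$ and a vertex with $x_{i}\geq s$. Its \emph{weight} is the sum of $\tau_{e}+\bar{\tau}$ over the elements that it cuts. Let $\mathcal{G}_{0}$ consist of the hyperplanes $\{x_{i}=s\}$ with $s\in h\mathbb{Z}$. Since $\operatorname{diam}e\leq h$, each element is cut by at most one of them in each direction. Their total weight is thus at most $2dn\bar{\tau}$.

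In each direction, split the hyperplanes of $\mathcal{G}_{k-1}$ into two alternating classes and keep a class of smaller or equal weight. This defines nested grids $\mathcal{G}_{k}$ of spacing $2^{k}h$, and the total weight is at least halved each time. Let $\mathcal{C}_{0}=\mathcal{T}$, and for $k\geq1$ let $\mathcal{C}_{k}$ be the set of elements cut by $\mathcal{G}_{k}$. Then
\begin{equation}\label{cuts}
\sum_{e\in\mathcal{C}_{k}}\tau_{e}\leq2d\,2^{-k}n\bar{\tau} \qquad\text{and}\qquad \#\mathcal{C}_{k}\leq2d\,2^{-k}n.
\end{equation}

(ii) \textit{Aggregates}: The cubes of $\mathcal{G}_{k}$ have the form $\prod_{i}[s_{i},s_{i}+2^{k}h)$. For such a cube $Q$, let $3Q$ and $5Q$ be its closed concentric dilates. The aggregates of level $0$ are the mesh vertices in $\Omega$. The aggregates of level $k\geq1$ are the cubes $Q$ of $\mathcal{G}_{k}$ with $3Q\subset\Omega$. For an aggregate $Q$ of level $k\geq0$, let $\widehat{Q}$ be the cube of $\mathcal{G}_{k+1}$ that contains it. If a cube is not an aggregate, then neither is any larger cube containing it.

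To an aggregate of level $0$ we attach its nodal basis functions. Fix a basis of $\mathcal{N}$. To an aggregate $Q$ of level $k\geq1$ with center $x_{Q}$ we attach one function in $V_{h}$ for each basis element $\psi$. It equals $\psi\big((x-x_{Q})/(2^{k}h)\big)$ at the vertices $x\in Q$ and vanishes at all other vertices. We discard zero functions and denote the remaining ones by $\phi_{j}$. They span $V_{h}$, and $|\D\phi_{j}|\leq C/h$.

Suppose that $\phi_{j}$ is attached to an aggregate $Q$ of level $k\geq1$ and that $\D_{e}\phi_{j}\neq0$. Then $e$ has a vertex in $Q$ and a vertex outside $Q$, since otherwise $\phi_{j}$ agrees on $e$ with an element of $\mathcal{N}$. So $e$ belongs to $\mathcal{C}_{k}$ and lies within distance $h$ of $\partial Q$. By comparing volumes, we see that the pairs $(e,j)$ with $\D_{e}\phi_{j}\neq0$ have the following properties on every level $k\geq0$:
\begin{equation}\label{sparse}
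\begin{aligned}
&\text{each $j$ occurs in at most $C2^{k(d-1)}$ pairs;}\\
&\text{each $e$ occurs in at most $C$ pairs, and in none unless $e\in\mathcal{C}_{k}$.}
\end{aligned}
\end{equation}

(iii) \textit{The system and its degrees}: In case (a), let $a_{e}=L_{e}L_{e}^{T}$ be a Cholesky factorization, and put
\begin{displaymath}
G_{ej}=\sqrt{|e|}\,L_{e}^{T}\D_{e}\phi_{j}, \qquad F_{e}=I, \qquad \kappa_{e}=1.
\end{displaymath}
In case (b), put
\begin{displaymath}
G_{ej}=\sqrt{|e|\Lambda_{e}}\,\D_{e}\phi_{j}, \qquad F_{e}(g)=\sqrt{\frac{|e|}{\Lambda_{e}}}\;a_{e}\bigg(\frac{g}{\sqrt{|e|\Lambda_{e}}}\bigg), \qquad \kappa_{e}=\frac{\lambda_{e}}{\Lambda_{e}}.
\end{displaymath}
In both cases $F_{e}$ has the required monotonicity, the links are the pairs in~\eqref{sparse}, no column of $G$ is zero, and $|G_{ej}|^{2}\leq C\Lambda_{e}h^{d-2}$. Take $\delta=0$ and $b_{j}=f(\phi_{j})$. Since the $\phi_{j}$ span $V_{h}$, a vector $c$ gives a solution of~\eqref{system} if and only if $\sum_{j}c_{j}\phi_{j}=u_{h}$.

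For a link of level $k$, we choose
\begin{equation}\label{weights}
\theta_{ej}=\eta\,2^{-k/8}, \qquad \omega_{ej}=\eta\,2^{-13k/8}h^{d-2}\frac{\Lambda_{e}}{\tau_{e}^{2}}.
\end{equation}
Here $\eta>0$ is a small number depending only on $d$ and $\gamma$, which will be fixed in part (iv). By~\eqref{sparse}, condition~\eqref{theta} holds for small $\eta$. Moreover, $|G_{ej}|^{2}/(\theta_{ej}\omega_{ej})\leq C\eta^{-2}2^{7k/4}\tau_{e}^{2}$. Since $\tau_{e}\geq1$, we get $N_{ej}\leq C2^{7k/8}\tau_{e}$ once $\eta$ is fixed. By~\eqref{cuts} and~\eqref{sparse}, there are at most $Cn$ links, and
\begin{equation}\label{total}
\sum_{\ell}N_{\ell}\leq C\sum_{k\geq0}2^{7k/8}\sum_{e\in\mathcal{C}_{k}}\tau_{e}\leq Cn\bar{\tau}\sum_{k\geq0}2^{-k/8}\leq Cn\bar{\tau}.
\end{equation}

(iv) \textit{Stable decomposition}: We claim that, for small $\eta$, every $v\in V_{h}$ can be written as $v=\sum_{j}z_{j}\phi_{j}$ with
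\begin{equation}\label{stable}
\|z\|_{W}^{2}\leq\sum_{e}|e|\,\lambda_{e}|\D_{e}v|^{2}.
\end{equation}
The constants in this part do not depend on $\eta$.

Let $Q$ be a cube of $\mathcal{G}_{k}$, $k\geq1$, that meets $\Omega$. Choose $r_{Q}\in\mathcal{N}$ satisfying~\eqref{poincare} on $5Q$. If $Q$ is not an aggregate, then $3Q$ contains a point of $\partial\Omega$, and the ball of radius $2^{k}h$ about this point lies in $5Q$. By~\eqref{geom} and Lemma~\ref{lem:poincare}, we can take $r_{Q}=0$ in this case, and we do so.

For a vertex $x\in\Omega$, let $Q_{k}$ be the cube of $\mathcal{G}_{k}$ containing $x$. Then
\begin{equation}\label{telescope}
v(x)=(v-r_{Q_{1}})(x)+\sum_{k\geq1}\big(r_{Q_{k}}-r_{Q_{k+1}}\big)(x),
\end{equation}
and the $k$th summand vanishes unless $Q_{k}$ is an aggregate. On level $0$, let the $z_{j}$ attached to $x$ be the components of $(v-r_{Q_{1}})(x)$. For an aggregate $Q$ of level $k\geq1$, let the $z_{j}$ be the coordinates of $r_{Q}-r_{\widehat{Q}}$ in the rescaled basis of $\mathcal{N}$. By~\eqref{telescope}, $v=\sum_{j}z_{j}\phi_{j}$.

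Let $\phi_{j}$ be attached to an aggregate $Q$ of level $k$. If $k\geq1$, equivalence of norms on $\mathcal{N}$ gives
\begin{displaymath}
|z_{j}|\leq C\mean{|r_{Q}-r_{\widehat{Q}}|}_{Q}\leq C\mean{|v-r_{Q}|}_{5Q}+C\mean{|v-r_{\widehat{Q}}|}_{5\widehat{Q}}.
\end{displaymath}
If $k=0$, take an element $e$ having $Q$ as a vertex. The function $v-r_{\widehat{Q}}$ is affine on $e\subset5\widehat{Q}$, so $|z_{j}|\leq C\mean{|v-r_{\widehat{Q}}|}_{e}\leq C\mean{|v-r_{\widehat{Q}}|}_{5\widehat{Q}}$. In both cases, \eqref{poincare} yields $|z_{j}|\leq C2^{k}h\mean{|\D v|}_{5\widehat{Q}}$.

Let $\lambda_{h}$ be the function equal to $\lambda_{e}$ on $e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coef}
z_{j}^{2}\leq C(2^{k}h)^{2-d}\mu_{Q}\int_{5\widehat{Q}\cap\Omega}\lambda_{h}|\D v|^{2}, \qquad \mu_{Q}:=\frac{1}{|5\widehat{Q}|}\int_{5\widehat{Q}\cap\Omega}\frac{1}{\lambda_{h}}.
\end{equation}
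If $(e,j)$ is a link, then $e$ has a vertex in $\widehat{Q}$. The barycenter of any element meeting $5\widehat{Q}$ is therefore within $6\cdot2^{k}h+2h\leq2^{k+3}h$ of the barycenter of $e$, in the maximum norm. All elements have volume at most $h^{d}$, and $|5\widehat{Q}|=(10\cdot2^{k}h)^{d}$. Hence
\begin{displaymath}
\mu_{Q}\leq\mu_{e,k+3}\leq2^{(k+3)/2}\,\frac{\tau_{e}^{2}}{\Lambda_{e}}.
\end{displaymath}
Combining this with~\eqref{sparse} and~\eqref{weights}, we find
\begin{displaymath}
w_{j}\mu_{Q}=\sum_{e}\omega_{ej}\mu_{Q}\leq C\eta\,2^{k(d-1)}2^{-13k/8}2^{k/2}h^{d-2}=C\eta\,2^{-k/8}(2^{k}h)^{d-2}.
\end{displaymath}
Thus~\eqref{coef} gives
\begin{displaymath}
w_{j}z_{j}^{2}\leq C\eta\,2^{-k/8}\int_{5\widehat{Q}\cap\Omega}\lambda_{h}|\D v|^{2}.
\end{displaymath}
On each level, a point belongs to $5\widehat{Q}$ for at most $C$ indices $j$. Summing over $j$ and over the levels, we obtain $\|z\|_{W}^{2}\leq C\eta\int_{\Omega}\lambda_{h}|\D v|^{2}$. We fix $\eta$ so that both~\eqref{theta} and~\eqref{stable} hold.

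(v) \textit{Convergence}: Given $u$, let $c^{0}$ consist of the nodal values of $u$ on level $0$ and of zeros on the other levels. Put $y^{0}=Gc^{0}$ in case (a), and $y_{e}^{0}=\sqrt{|e|/\Lambda_{e}}\,\sigma_{e}$ in case (b). One step performs a sweep and returns $u'=\sum_{j}\bar{c}_{j}\phi_{j}$, together with $\sigma_{e}'=\sqrt{\Lambda_{e}/|e|}\,\bar{y}_{e}$ in case (b).

Apply part (iv) to $v=u_{h}-u$. Then $c^{*}=c^{0}+z$ gives a solution of~\eqref{system}, and we use this solution in Theorem~\ref{thm:sweep}. In case (a), \eqref{stable} gives $R^{2}\leq2\|u-u_{h}\|_{a}^{2}$, so that
\begin{displaymath}
\|u'-u_{h}\|_{a}=\|G(\bar{c}-c^{*})\|\leq\frac{\sqrt{2}}{6}\|u-u_{h}\|_{a}\leq\frac{1}{4}\|u-u_{h}\|_{a}.
\end{displaymath}
In case (b), \eqref{stable} shows that $R$ is at most the error of $(u,\sigma)$, while the left-hand side of~\eqref{contr} is the error of $(u',\sigma')$.

(vi) \textit{Remaining costs}: By~\eqref{total}, a sweep costs at most $Cn\bar{\tau}$. There are at most $C2^{-kd}n$ aggregates of level $k$, and each $\phi_{j}$ of level $k\geq1$ is a combination of at most $C$ functions of level $k-1$. So $b$ and $u'$ are each computed by one pass through the levels, in $O(n)$ operations.

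For the set-up, note that the mesh has a spanning tree of length at most $Cnh$, because $\Omega$ is connected. Hence at most $C(1+2^{-k}n)$ closed cubes of a grid of spacing $2^{k}h$ meet $\overline{\Omega}$, and their integer coordinates lie in ranges of the same size. These cubes, with their parents and neighbors, can be listed by radix sorting. This takes $O(n)$ operations for all levels with $2^{k}\leq Cn$ together. On higher levels there are no aggregates, and the terms of $\tau_{e}$ form a geometric series.

The numbers $\tau_{e}$ are found by summing $1/\lambda_{e}$ from fine to coarse cubes, and then accumulating $2^{-k/4}\sqrt{\mu_{e,k}}$ from coarse to fine cubes. The grid $\mathcal{G}_{k}$ is selected by scanning $\mathcal{C}_{k-1}$. To find the aggregates, we mark the closed cubes of $\mathcal{G}_{1}$ that meet a boundary face and pass the marks to their ancestors. A cube meeting $\Omega$ is an aggregate exactly when neither it nor a neighbor is marked. The links are then read off from the sets $\mathcal{C}_{k}$. By~\eqref{cuts}, all of this takes $O(n)$ operations, and the degrees are found by doubling in $O(\sum_{\ell}N_{\ell})$ operations.
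\end{proof}

It remains to estimate $\bar{\tau}$. Let $M_{\alpha}(\Lambda)=\big(\frac{1}{n}\sum_{e}\Lambda_{e}^{\alpha}\big)^{1/\alpha}$, and define $M_{\beta}(1/\lambda)$ in the same way, with the maximum for $\beta=\infty$.

\begin{corollary}\label{cor:means}
Assume~\eqref{geom} and~\eqref{mono}. If $\frac{1}{2}\leq\alpha\leq1$ and $\frac{1}{\alpha}+\frac{1}{\beta}=2$, then
\begin{equation}\label{holder}
\bar{\tau}\leq C\sqrt{M_{\alpha}(\Lambda)\,M_{\beta}(1/\lambda)}.
\end{equation}
If the element data are given by~\eqref{avg} with $\Lambda,1/\lambda\in L^{1}(\Omega)$, then the work for the set-up and for each step in Theorem~\ref{thm:main} satisfies~\eqref{new1}. It also satisfies~\eqref{new2} when $h\to0$ with the coefficient, $\Omega$, and $\gamma$ fixed.
\end{corollary}

\begin{proof}
(i) \textit{Bounds on a fixed mesh}: The map $(1/\lambda_{e})_{e}\mapsto(\mu_{e,k})_{e}$ is given by a symmetric nonnegative matrix, whose row sums are at most $C$ by~\eqref{geom}. Its norm on $\ell^{\beta}$ is therefore at most $C$. H\"older's inequality with the exponents $2\alpha$ and $2\beta$ gives
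\begin{displaymath}
\frac{1}{n}\sum_{e}\sqrt{\Lambda_{e}\mu_{e,k}}\leq C\sqrt{M_{\alpha}(\Lambda)\,M_{\beta}(1/\lambda)}
\end{displaymath}
for every $k$, and~\eqref{holder} follows. Since $|e|\geq\gamma h^{d}$ and $nh^{d}\geq|\Omega|$, we have $\frac{1}{n}\leq\frac{|e|}{\gamma|\Omega|}$. So the case $\alpha=\beta=1$ gives~\eqref{new1}.

(ii) \textit{The limit $h\to0$}: Let $\Lambda_{h}$ equal $\Lambda_{e}$ on $e$. Extend $1/\lambda$ by zero, and let $m_{k,h}(x)$ be its mean over the cube of side $2^{k+3}h$ centered at $x$. For $x\in e$, this cube contains all $e'\sim_{k}e$, so $\mu_{e,k}\leq Cm_{k,h}(x)$. Consequently,
\begin{displaymath}
\bar{\tau}\leq C\sum_{k\geq0}2^{-k/4}\big\langle\sqrt{\Lambda_{h}m_{k,h}}\big\rangle_{\Omega}.
\end{displaymath}
For fixed $k$, we have $\Lambda_{h}\to\Lambda$ and $m_{k,h}\to1/\lambda$ in $L^{1}(\Omega)$. Their square roots converge in $L^{2}(\Omega)$, so each mean in the sum tends to $\mean{\sqrt{\Lambda/\lambda}}_{\Omega}$. Each is also at most $\sqrt{\mean{\Lambda}_{\Omega}\mean{1/\lambda}_{\Omega}}$. Dominated convergence in $k$ yields~\eqref{new2}.
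\end{proof}

\begin{remark}\rm
Suppose that the coefficient is random, with $\mathbb{E}\,\Lambda_{e}\leq\Lambda_{0}$ and $\mathbb{E}\,\lambda_{e}^{-1}\leq\lambda_{0}^{-1}$ for all $e$. By~\eqref{holder} and the Cauchy--Schwarz inequality, the expected work per step is at most $Cn\sqrt{\Lambda_{0}/\lambda_{0}}$. This needs neither independence nor stationarity, and the contraction factor holds for every sample.
\end{remark}

\begin{remark}\rm
Theorem~\ref{thm:main} also covers distorted meshes. Let $d=2$, and let $\mathcal{T}'$ be the image of a mesh satisfying~\eqref{geom} under a homeomorphism that is affine on each element, with Jacobian $J_{e}$. The Poisson problem on $\mathcal{T}'$ pulls back to~\eqref{fem} with $a_{e}=|\det J_{e}|J_{e}^{-1}J_{e}^{-T}$. Then $\Lambda_{e}=1/\lambda_{e}=\|J_{e}\|\,\|J_{e}^{-1}\|$, which is comparable to the aspect ratio of the image of $e$. So the work per step is at most a constant times the sum of the aspect ratios in $\mathcal{T}'$.
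\end{remark}

\begin{remark}\rm
We close with the limits of these results. The iteration of Theorem~\ref{thm:main} is not the standard SA-AMG V-cycle, and it needs the element data and the vertex coordinates. Its constants are large, and we have not tested it numerically. The limit in~\eqref{new2} is not claimed to be uniform in the coefficient, and for two phases with comparable volume fractions~\eqref{new1} is of the same order as~\eqref{old}. We do not prove that the square root in~\eqref{new1} is the best possible dependence on the two means.
\end{remark}

\end{document}
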